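# Polynomial Time PAC Learnability, with Membership Queries, of Single-Entry Visibly Pushdown Automata behind an Unknown Lexer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study languages that are recognized in two stages, both hidden from the learner. A finite-state lexer rewrites the input and inserts brackets. A deterministic single-entry visibly pushdown automaton, which is essentially a bottom-up tree automaton, then accepts or rejects the result. The lexer may be ambiguous, provided that every string has a reading and all readings of a string lead to the same verdict. We prove that these languages are PAC-learnable with membership queries, under every distribution, in time polynomial in given bounds on the size of the two machines and the length of the examples. The learner receives no tokens, brackets or derivation trees. Its hypothesis is a polynomial time program, not a grammar. We also show that, if some readings may end without a verdict, polynomial time learning is impossible under standard cryptographic assumptions.

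**Keywords.** Language learning, Polynomial time learning, Membership queries, Visibly pushdown languages, Hidden structure.

## 1. Introduction

A learner who sees only strings lacks two kinds of information about a grammar: what its nonterminals are, and where their phrases begin and end. Ishizaka (1990) overcomes both difficulties for simple deterministic languages, by reducing membership in a nonterminal to membership in the target language. He notes that the reduction depends on the uniqueness of derivations, and asks for more general ways of introducing unobserved sub-concepts. Some restriction is necessary. Under cryptographic assumptions, even nondeterministic finite automata cannot be predicted with membership queries (Angluin & Kharitonov, 1995).

When phrase boundaries are supplied, much more can be learned. Sakakibara (1990) learns deterministic bottom-up tree automata from queries about unlabeled derivation trees. Kumar, Madhusudan and Viswanathan (2006) learn modular visibly pushdown automata, for which the alphabet tells the learner where the brackets are. Takada (1988) treats even linear grammars, where the length of a string fixes its tree.

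We assume only that the boundaries can be supplied by *some* finite-state transducer, which we call the lexer. Brackets may be keywords of several letters, lose their meaning inside quotations, depend on distant context, or correspond to no input symbol. Deterministic transducers have been used in this way to define classes of pushdown automata (Caucal, 2006; Kutrib, Malcher & Wendlandt, 2015).

Our main result is that the lexer need not be known. The language is PAC-learnable with membership queries in time polynomial in the example length and in the sizes of the lexer and of the automaton behind it. The latter size is measured bottom-up, as in Sakakibara's result. The lexer may give one string several readings with crossing brackets, as long as every string has a reading and each reading yields the correct verdict.

The closest earlier work that we know is V-Star (Jia & Tan, 2024), which infers bracket tokens from seed strings and has guarantees under conditions on the tokens and the seeds. Other algorithms that work from strings alone assume that each nonterminal can be characterized by substitution tests (Shirakawa & Yokomori, 1993; Clark, 2010; Kanazawa & Yoshinaka, 2023). We impose neither kind of condition. On the other hand, our result does not subsume Ishizaka's. He identifies the target exactly, and a simple deterministic grammar may let its stack moves depend on the stack contents, which a lexer cannot see.

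Our algorithm never recovers the lexer. It decides a string by examining *hybrids*, in which parts of the string are replaced by parts of stored strings. Two competing accounts of the structure of a string make opposite predictions about certain hybrids of three strings, and a semidefinite program tells which account to believe. The hybrids are decided recursively, and the cuts are arranged so that only polynomially many hybrids arise.

## 2. Preliminaries

### 2.1. Lexers and parsers

Let Σ be the input alphabet. We write L(w) = 1 if w ∈ L, and L(w) = 0 otherwise. Let Δ be an alphabet divided into *opening*, *closing* and *plain* symbols, with a distinguished closing symbol ⊣. The *depth* of a string over Δ is the number of its opening symbols minus the number of its closing symbols. A string is *balanced* if it has depth 0 and no prefix of negative depth.

A *parser* has a finite set of states, an initial state q₀, accepting states, and transition functions ι, σ and τ. It starts with an empty stack. In state q it acts as follows.

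1. On an opening symbol a, it pushes (q, a) and enters ι(a).
2. On a closing symbol c, with (q′, a) on top of the stack, it pops and enters τ(q′, a, q, c).
3. On a plain symbol c, or on a closing symbol c with the stack empty, it enters σ(q, c).

At the end of its input, the parser reads ⊣ until the stack is empty. Its *verdict* is 1 if it is then in an accepting state, and 0 otherwise. This is a *single-entry* visibly pushdown automaton (Alur, Kumar, Madhusudan & Viswanathan, 2005): the state entered in rule 1 does not depend on q.¹

A *lexer* is a nondeterministic finite automaton, with sets of initial and final states, in which each transition reads one letter of Σ and outputs a string in Δ\*. A *reading* of w is a path with input w from an initial state to a final state.

A lexer and a parser *decide L up to length ℓ* if, for every w with |w| ≤ ℓ,

1. w has at least one reading, and
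2. the output of every reading of w has verdict L(w).

The *size* of the pair is the sum of |Σ|, |Δ|, the two numbers of states, the number of lexer transitions, and the lengths of their outputs.

For example, consider the language

$$\{a^ib^ic^jd \mid i,j\ge 1\}\ \cup\ \{a^ib^jc^je \mid i,j\ge 1\}.$$

A lexer can guess the last letter and accordingly make each b a closing or an opening symbol. It outputs an error symbol on strings of the wrong shape. The parser checks that the output is balanced and contains no error symbol.

For a general family of examples, let G be an ε-free context-free grammar, possibly with several start symbols, in which no two productions have the same right-hand side. Suppose that a lexer only inserts brackets and gives every string a reading. Suppose also that each reading of a string in L(G) brackets it according to one of its derivation trees. Then L(G) is decided by this lexer and a parser of size linear in that of G. The states of the parser are the prefixes of right-hand sides, the start symbols, and a dead state. It collects the symbols of the current phrase. At a closing bracket it appends the corresponding left-hand side to the prefix saved on the stack.

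### 2.2. A normal form

A function f : Γ^N → {0, 1} is *normal with bound s* if there are a lexer over Γ and a parser, each with at most s states, that satisfy the following conditions.

1. Every transition outputs exactly one symbol.
2. Every v ∈ Γ^N has a reading, and every reading of v has a balanced output with verdict f(v).
3. On any path from an initial state, the current lexer state determines the depth of the output so far and its last symbol, if any.

PROPOSITION 1. Suppose that L is decided up to length ℓ ≥ 1 by a pair of size at most n. Put Γ = Σ ∪ {□}, N = 2nℓ and s = n(2n + 2)(N + 1)². There are polynomial time maps pad : Σ^{≤ℓ} → Γ^N and π : Γ^N → Σ^{≤ℓ}, depending only on Σ, n and ℓ, such that π(pad(w)) = w and the function f(v) = L(π(v)) is normal with bound s.

*Proof.* Divide the first nℓ positions into ℓ blocks of length n. Let π(v) consist of the first symbols of the blocks, with □ omitted. Let pad(w) have the letters of w at the beginnings of the first |w| blocks, and □ elsewhere.

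The new lexer records the position, a state or transition of the old lexer, the depth, and the last output symbol. In a block that begins with a ∈ Σ, it chooses an old transition on a and writes its output one symbol at a time. A closing symbol that would occur at depth 0 is replaced by a plain copy with the same effect under σ. In the last nℓ positions, the lexer writes ⊣ until the depth is 0. Whenever it has nothing else to write, it writes a new plain symbol that leaves the parser state unchanged. It accepts at position N if the simulated path ends in a final state.

The readings of v thus correspond to those of π(v), with the same verdicts. ∎

From now on we fix a normal f, together with its lexer and parser. For *points* 0 ≤ i ≤ j ≤ N, let (i, j] denote the interval of positions i + 1, …, j. It is a *constituent* of a reading if the output on it is balanced, and either i = 0 or the output symbol a at position i is opening. Its *type* is the state reached by the parser on that balanced output, starting from q₀ in the first case and from ι(a) in the second.

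PROPOSITION 2. Suppose that several readings of strings in Γ^N are in the same lexer state at each of certain points. Cut them at these points, and assemble a path by taking each piece from any one of them. The result is a reading of the correspondingly assembled string. If an interval has both ends among the cut points and is a constituent of all the given readings, then it is a constituent of the assembled reading.

*Proof.* Consecutive pieces meet in the same state, so they form a reading. At each point, this reading is in the same state as one of the given readings. By condition 3, its depth is therefore the same at the two ends of the interval and no smaller between them. The output symbol before the interval is also unchanged. ∎

PROPOSITION 3. Suppose that I is a constituent of two readings, that it has the same type in both, and that their outputs agree outside I. Then the two readings have the same verdict.

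*Proof.* The parser reaches I in the same configuration on both outputs, and its state there is the one used to define the type. A balanced string neither reads nor changes the stack present at its beginning. Hence the parser also leaves I in the same configuration. ∎

### 2.3. Marks and arcs

An *inner arc* is a nonempty interval. An *outer arc* is the complement in {1, …, N} of a nonempty interval (i, j] with j < N. In both cases the interval is called the *core* of the arc, and its two ends are the *ends* of the arc. An arc is always given together with its kind. It *fits* a reading if its core is a constituent.

A *marked string* is a string in Γ^N with exactly 41 marked positions. A *guess* for it is a pair of disjoint arcs, each containing at least 5 and at most 10 marks.

PROPOSITION 4. Let z be a marked string.

(i) For every reading of z, there is a guess both of whose arcs fit the reading.

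(ii) From any two guesses for z we can choose one arc each so that the chosen arcs are disjoint. At least one of them is then inner.

*Proof.* (i) Build a tree of constituents with root (0, N] and with the empty intervals as leaves. Let (i, j] be a nonempty node. If output symbol j is plain, its only child is (i, j − 1]. Otherwise symbol j closes an opening symbol at some position k, and the children are (i, k − 1] and (k, j − 1]. Thus a node consists of at most two children and at most two further positions. Every node except the root ends before N.

Call a node *heavy* if it contains at least 5 marks. A heavy node with no heavy child contains at most 4 + 4 + 2 = 10 marks. If there are two such nodes, they form the required guess.

Otherwise the heavy nodes form a path from the root to a node A with at most 10 marks. Each step down this path loses at most 4 + 2 = 6 marks. Let J be the first node on the path whose complement contains at least 5 marks. That complement contains at most 10 marks and is disjoint from A. Take A as an inner arc and the complement of J as an outer arc.

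(ii) The four arcs contain at most 40 marks, so some position lies in none of them. Arrange the positions in a circle and cut it there. The four arcs become intervals of a line. Write the guesses as E₁ < E₂ and F₁ < F₂ in the order of this line. If x ∈ E₁ ∩ F₂ and y ∈ E₂ ∩ F₁, then both x < y and y < x. So one of these intersections is empty. Finally, two outer arcs cannot be disjoint, since both contain position N. ∎

### 2.4. Examples and queries

The learner is given Σ, the bounds n and ℓ, and numbers 0 < ε, δ < 1. It may draw *examples* (w, L(w)), where w follows an unknown distribution D on Σ^{≤ℓ}. It may also obtain L(w) for a string of its choice by a *membership query*. It must output a hypothesis H that is evaluated without any queries. The *error* of H is the probability under D that H(w) ≠ L(w).

Like an extended equivalence query, this criterion allows hypotheses outside the target class.

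## 3. The learning algorithm

Our aim is the following theorem.

THEOREM 5. There is a randomized algorithm with the following property. Let L be decided up to length ℓ by a lexer and a single-entry parser of total size at most n, and let D be any distribution on Σ^{≤ℓ}. Given Σ, n, ℓ, ε and δ, and using examples and membership queries, the algorithm outputs with probability at least 1 − δ a hypothesis of error at most ε. Its running time is polynomial in n, ℓ, 1/ε and log(1/δ). The size and evaluation time of the hypothesis are polynomial in n and ℓ.

By Proposition 1, it suffices to learn a function f : Γ^N → {0, 1} that is normal with a known bound s. We pad each example, and answer a query about v by asking for L(π(v)).

### 3.1. An outline of the algorithm

The central component is a *labeling routine*. It takes a list of R marked strings, where R is a polynomial in N and s, and determines f on at least seven eighths of them. It uses only values of f on hybrids of these strings. Each hybrid omits at least five marked positions of every string that contributes to it.

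A *panel* is a list of R slots, one of them blank and the others holding marked strings. Its *answer* on a marked string z is the label that the routine gives to z when z is put in the blank slot. A *committee* is a list of panels, and it answers by majority.

To avoid queries, the hypothesis must compute the values of the hybrids itself. Each hybrid is described by a *form*, which says which intervals come from the input and which from stored strings. We write φ[v] for the string that a form φ yields on input v. Each form has a *rank*. A *leaf* form depends on at most 40 input positions and is tabulated. Any other form φ has a set M(φ) of marks and is decided by a committee. The hybrids needed for this are described by forms of smaller rank, the *children* of φ. These notions are made precise in Section 3.4.

**The Learning Algorithm**

```
Given:  A finite sample U of strings in Γ^N and membership queries for f.
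Output: A hypothesis that agrees with f on U.
Procedure:

  Φ := {the form that copies the whole input}.
  for r := N down to 1 do
      Let Φ_r be the set of non-leaf forms of rank r in Φ.
      if Φ_r is not empty then
          X := {φ[v] with marks M(φ) | φ ∈ Φ_r, v ∈ U}.
          Find a committee K_r that answers correctly on all of X.
          Add to Φ all children, under K_r, of the forms in Φ_r.
  Tabulate f(φ[v]) for each leaf φ in Φ.
  Output the forms, the committees and the tables.
```

### 3.2. Separating dense sets from sparse sets

We first solve a problem on graphs. The aim is to find one vertex set that nearly contains every almost complete set and nearly avoids every almost independent set, without finding those sets themselves. We use a relaxation of the kind introduced by Lovász (1979). Partitions into a dense and a sparse part were studied by Feder, Hell, Klein and Motwani (2003).

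Write [R] = {1, …, R} and η(β) = β¹⁰/512.

LEMMA 6. Given G ⊆ [R] × [R] and a rational 0 < β < 1, one can compute deterministically, in time polynomial in R, 1/β and the length of β, a set S = Sep(G, β) ⊆ [R] such that the following hold for every C ⊆ [R].

(i) If at most η(β)R² pairs of C × C lie outside G, then |C − S| ≤ βR.

(ii) If at most η(β)R² pairs of C × C lie in G, then |C ∩ S| ≤ βR.

*Proof.* Put η = η(β). Let 𝒦 be the set of symmetric positive semidefinite R × R matrices Y with entries in [0, 1] such that

$$\sum_{(t,h)\notin G} Y_{th}\le \eta R^2 .$$

For Y ∈ 𝒦 put y_t = R⁻¹ ∑_h Y_{th}, a number in [0, 1].

The convex set 𝒦 is bounded and has a polynomial time separation procedure. It contains the ball of radius η/8 about (η/4)(I + J), where I is the identity matrix and J is the all-ones matrix. For such a set, the ellipsoid method finds in polynomial time a rational member that maximizes a given linear function to within a prescribed additive error (Grötschel, Lovász & Schrijver, 1988).

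Start with S empty and repeat the following step. Find Y ∈ 𝒦 that maximizes ∑_{t∉S} y_t to within β²R/2. If the value obtained is less than β²R/2, stop. Otherwise add to S every t with y_t ≥ β²/4. The indices below this threshold contribute at most β²R/4 to the sum, so at least β²R/4 new indices are added. Hence S is enlarged at most 4/β² times.

At termination, the true maximum is less than β²R. Let C be as in (i), and let u be the indicator vector of C − S. Then uuᵀ belongs to 𝒦 and has value |C − S|²/R. This proves (i).

Let C be as in (ii), let u be its indicator vector, and let **1** be the all-ones vector. For every Y ∈ 𝒦 we have uᵀYu ≤ 2ηR², since the pairs inside G and those outside G each contribute at most ηR². The Cauchy–Schwarz inequality for Y gives

$$\sum_{t\in C}y_t=\frac{u^{\mathsf T}Y\mathbf 1}{R}\le\frac{\sqrt{(u^{\mathsf T}Yu)(\mathbf 1^{\mathsf T}Y\mathbf 1)}}{R}\le\sqrt{2\eta}\,R=\frac{\beta^5R}{16}.$$

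Each enlargement therefore adds at most β³R/4 members of C. All of them together add at most βR. ∎

### 3.3. Labeling strings from their hybrids

Let z₁, …, z_R be marked strings, not necessarily distinct. A *frame* is a pair (A, B) of disjoint arcs with A inner. There are at most 2N⁴ frames. Let V(A, B) be the set of indices t such that A and B each contain at least 5 marks of z_t.

Fix a frame. For g, t, h ∈ V(A, B), let [g, t, h] be the string that agrees with z_g on A, with z_h on B, and with z_t elsewhere. The routine will use the value f[g, t, h] only when g ≠ h. In such a hybrid, no index supplies both A and B.

For a bit b, call a triple (g, t, h) of distinct indices in V(A, B) *b-good* if

$$f[g,t,t]=f[g,h,h]=b\qquad\text{and}\qquad f[g,t,h]=f[t,t,h].\tag{1}$$

For the analysis only, fix one reading of each z_t. An index t ∈ V(A, B) *supports* (A, B, b) if A fits its reading and f(z_t) = b. It *opposes* (A, B, b) if B fits its reading and f(z_t) = 1 − b.

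Divide the supporting indices into *classes* according to the lexer states at the four ends of A and B and the type of A. Divide the opposing indices into classes according to the same four states and the type of the core of B. There are at most s⁵ classes of each kind.

LEMMA 7. (i) In a supporting class, every triple of distinct indices is b-good.

(ii) Let C be an opposing class and let g ∈ C. Then C can be divided into at most s parts so that (g, t, h) is not b-good whenever t and h lie in the same part.

*Proof.* By Proposition 2, each hybrid of members of one class has a reading assembled from their fixed readings. We use these readings throughout. In a supporting class, A is a constituent of all of them. In an opposing class, the same is true of the core of B. The output symbol preceding this constituent is common to the class, so its type depends only on the output inside it.

(i) The readings of [g, t, h] and [t, t, h] agree outside A, and A has the same type in both. Proposition 3 gives f[g, t, h] = f[t, t, h]. For the same reason, f[g, t, t] = f(z_t) = b and f[g, h, h] = f(z_h) = b.

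(ii) Suppose first that B is inner, and let t, h ∈ C. Proposition 3, applied to B, gives

$$f[t,t,h]=f(z_t)=1-b,\qquad f[g,t,h]=f[g,t,t].$$

These equations contradict (1), so one part suffices.

Now suppose that B is outer, with core J. Then A ⊆ J. Divide C according to the type of J in the reading of [g, t, t]. This gives at most s parts. Let t and h lie in the same part.

The readings of [t, t, h] and z_h agree outside J. They give J the same type, because t and h are in one class. The readings of [g, t, h] and [g, h, h] also agree outside J. They give J the same type, because t and h are in one part. Hence

$$f[t,t,h]=f(z_h)=1-b,\qquad f[g,t,h]=f[g,h,h],$$

which again contradicts (1). ∎

Nothing is asserted about triples that mix different classes. Lemma 6 lets us proceed without knowing which triples these are. Put

$$\beta_2=\frac1{64N^4s^5},\qquad \beta_1=\frac{\eta(\beta_2)}{s},\qquad R=\left\lceil\frac{3}{\eta(\beta_1)}\right\rceil .$$

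The labeling routine has two steps.

*Step 1.* For each frame (A, B) and bit b, and for each g ∈ [R], compute

$$S_g=\mathrm{Sep}\bigl(\{(t,h)\mid (g,t,h)\text{ is }b\text{-good}\},\ \beta_1\bigr).$$

Then compute

$$S(A,B,b)=\mathrm{Sep}\bigl(\{(g,t)\mid t\in S_g\},\ \beta_2\bigr).$$

*Step 2.* Treat each index t separately. A *claim* consists of a guess for z_t and a bit. Compare any two claims with different bits as follows. By Proposition 4(ii), there is a frame (A, B) with A taken from one claim and B from the other. Choose such a frame, and the claim that supplies A, by a fixed rule. Let b be the bit of that claim. That claim *wins* if t ∈ S(A, B, b), and the other claim wins otherwise.

Label t with 1 if some claim with bit 1 wins against every claim with bit 0. Otherwise label it with 0.

LEMMA 8. The labeling routine runs in time polynomial in N, s and |Γ|, whatever values it is given for the hybrids. If it is given the true values, then for every list z₁, …, z_R it labels t with f(z_t) for all but at most R/8 indices t.

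*Proof.* The time bound follows from Lemma 6, since R and the numbers of frames and claims are polynomial.

Fix (A, B, b). Let C be a supporting class and let g ∈ C. By Lemma 7(i), a triple (g, t, h) with t, h ∈ C fails to be b-good only if two of its indices coincide. This happens for at most 3R ≤ η(β₁)R² pairs (t, h). Lemma 6(i) gives |C − S_g| ≤ β₁R. Consequently at most β₁R² ≤ η(β₂)R² pairs (g, t) ∈ C × C have t ∉ S_g. A second use of Lemma 6(i) gives

$$|C-S(A,B,b)|\le\beta_2R .$$

Let C be an opposing class and let g ∈ C. Applying Lemma 6(ii) to each part from Lemma 7(ii), we get |C ∩ S_g| ≤ sβ₁R. Consequently at most sβ₁R² = η(β₂)R² pairs (g, t) ∈ C × C have t ∈ S_g. A second use of Lemma 6(ii) gives

$$|C\cap S(A,B,b)|\le\beta_2R .$$

Call t *exceptional* if, for some (A, B, b), it supports and lies outside S(A, B, b), or opposes and lies inside S(A, B, b). Over all frames and bits there are at most 8N⁴s⁵ classes. So at most 8N⁴s⁵β₂R = R/8 indices are exceptional.

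Suppose that t is not exceptional. By Proposition 4(i), there is a claim whose bit is f(z_t) and whose two arcs fit the fixed reading of z_t. Consider a comparison involving this claim, with frame (A, B) and bit b. Both arcs come from guesses for z_t, so t ∈ V(A, B).

If our claim supplies A, then t supports (A, B, b), and hence t ∈ S(A, B, b). If it supplies B, then t opposes (A, B, b), and hence t ∉ S(A, B, b). Our claim therefore wins every comparison in which it takes part. If its bit is 1, the label is 1. If its bit is 0, no claim with bit 1 wins against it, and the label is 0. ∎

### 3.4. Generating committees and forms

We obtain committees by the leave-one-out argument (Haussler, Littlestone & Warmuth, 1994) and boosting (Freund, 1995). Put T = 6N⌈log₂(2|Γ|)⌉ + 1.

LEMMA 9. Given a nonempty set X of marked strings, one can find, using membership queries, a committee of T panels that answers correctly on all of X. The procedure has T rounds. Each round repeats a trial until it succeeds. A trial takes time polynomial in N, s, |Γ| and |X|, and succeeds with probability at least 1/2.

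*Proof.* Give every member of X weight 1. In a trial, choose the blank slot uniformly, and fill the other slots independently from X with probabilities proportional to the weights. Using membership queries, compute the answer of this panel and the true value for each member of X. The trial succeeds if the wrong answers carry at most 1/4 of the total weight. In that case, keep the panel and double the weights of the members on which it is wrong.

If the blank slot is filled from the same distribution, we obtain R independent strings and an independently chosen uniform slot. By Lemma 8, the label in this slot is wrong with probability at most 1/8. So the expected weighted error of a random panel is at most 1/8. By Markov's inequality, a trial succeeds with probability at least 1/2.

After T rounds the total weight is at most |X|(5/4)^T. A member on which the majority is wrong would have weight greater than 2^{T/2}, which would give |X| > (4√2/5)^T. But (4√2/5)⁶ > 2 and |X| ≤ (2|Γ|)^N, so this is impossible. ∎

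A *form* is a division of {1, …, N} into consecutive nonempty segments, each labeled by ∗ or by a string stored in some panel. The string φ[v] agrees with v on the segments labeled ∗. On every other segment it agrees with the string that labels it, at the same positions.

A *star* of φ is a position in a segment labeled ∗. A *joint* is the first position of a segment other than the first segment. The *rank* of φ is the number of its stars plus the number of its joints. The initial form has a single segment labeled ∗, and so has rank N.

A form is a *leaf* if it has at most 40 stars. For any other form, let M(φ) consist of its first 41 joints if it has that many, and of its first 41 stars otherwise. Switching in this way between shrinking a subproblem and shrinking its boundary is a familiar device in tree evaluation (see Ruzzo, 1980).

Put φ[v], with marks M(φ), into the blank slot of a panel. The hybrids used by the labeling routine are specified by frames and triples of indices that do not depend on v. Each of them is described by a form, obtained as follows. Cut at the ends of A and B. On a piece supplied by the blank slot, retain the segments of φ. Make every other piece a single segment, labeled by the string that supplies it. The forms obtained in this way, over all panels of a committee, are the *children* of φ.

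LEMMA 10. Let φ be a non-leaf form with at most 44 joints. Every child of φ has at most 44 joints and has smaller rank than φ.

*Proof.* Consider the child that describes a hybrid [g, t, h], where g ≠ h. If the blank index is not among g, t and h, nothing of φ is retained. Otherwise the blank index belongs to V(A, B) and fails to supply at least one of A and B. In either case, at least 5 positions of M(φ) lie outside the retained part.

The stars of the child are stars of φ in the retained part. Its joints are joints of φ in the retained part, together with at most 4 positions that follow the ends of A and B.

If the marks are joints, the number of joints decreases by at least 1 and the number of stars does not increase. If the marks are stars, then φ has at most 40 joints. The child then has at most 4 more joints and at least 5 fewer stars. Both assertions follow in each case. ∎

### 3.5. Correctness and complexity

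On input v, the hypothesis assigns a bit to each form in Φ, in order of increasing rank. For a leaf it consults the table. For a non-leaf φ of rank r, it runs the committee K_r on φ[v] with marks M(φ). Whenever the labeling routine needs the value of a hybrid, it uses the bit already assigned to the corresponding child. The output is the bit of the initial form.

LEMMA 11. The hypothesis agrees with f on the sample U. Its size and evaluation time are bounded by a polynomial in N, s and |Γ| that does not depend on U.

*Proof.* By Lemma 10, a form of rank r can be added to Φ only before stage r. Hence K_r is trained on all non-leaf forms of rank r that are ever generated.

Fix v ∈ U. We show by induction on rank that each form φ receives the bit f(φ[v]). This is true of leaves. For a non-leaf, the children have smaller rank, so the labeling routine receives true values. The committee then behaves as it did in training, where it answered correctly on φ[v]. For the initial form, this proves the first assertion.

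There are at most N committees, so the number W of stored strings is at most NTR. By Lemma 10, every form has at most 45 segments. Therefore

$$|\Phi|\le\bigl((N+1)(W+1)\bigr)^{45}.$$

Each leaf table has at most |Γ|⁴⁰ entries. Evaluation requires at most T|Φ| calls of the labeling routine. All these bounds are polynomial and independent of U. ∎

*Proof of Theorem 5.* By Proposition 1 and Lemma 11, there is a polynomial p = p(n, ℓ) such that every hypothesis produced by the algorithm can be written in fewer than p bits. Draw

$$m=\left\lceil\frac{p+\ln(2/\delta)}{\varepsilon}\right\rceil$$

examples, pad them, and run the algorithm on the resulting sample.

We use the counting argument of Blumer, Ehrenfeucht, Haussler and Warmuth (1987). A fixed hypothesis of error greater than ε agrees with all the examples with probability at most e^{−εm}. There are fewer than 2^p descriptions. So, except with probability at most δ/2, every described hypothesis that agrees with the examples has error at most ε. By Lemma 11, this applies to the output.

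Each set X has at most m|Φ| members, and the applications of Lemma 9 have at most NT rounds in all. Abort if some round is unsuccessful after ⌈log₂(2NT/δ)⌉ trials. This happens with probability at most δ/2. The running time is then polynomial in n, ℓ, 1/ε and log(1/δ). ∎

### 3.6. Readings without a verdict

We required every reading to give the correct verdict. If we ask only that a string be in L exactly when some reading is accepted, the class contains all nondeterministic finite automata and is already known to be hard. A much smaller relaxation is also too much.

A *partial parser* has three verdicts, namely 0, 1 and "?". A lexer and a partial parser *weakly decide* L if every string w has a reading with verdict L(w), and no reading with verdict 1 − L(w).

Angluin and Kharitonov (1995) prove that finite intersections of deterministic finite automata are not predictable in polynomial time with membership queries. Their assumption is that one of the following is intractable: deciding quadratic residuosity modulo a composite, inverting RSA, or factoring Blum integers.

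THEOREM 12. Under any one of these assumptions, Theorem 5 fails for languages that are weakly decided by a lexer and a partial parser.

*Proof.* Let K be the intersection of the languages of deterministic finite automata D₁, …, D_k. Different lengths can be learned separately, so fix a length d ≥ 1. Consider strings

$$x_1x_2\cdots x_k\;\tilde y_k\cdots\tilde y_2\tilde y_1,$$

where every block has length d and the tilde denotes reversal. Put such a string in L if it satisfies both of the following conditions.

(a) x_i = y_i for all i.

(b) Two adjacent blocks x_i and x_{i+1} differ, or some D_i rejects x_i.

Strings of other lengths are outside L. The lexer recognizes them by counting and forces verdict 0.

A parser with two states can check that all matched brackets carry equal letters. A final plain symbol can tell it how to convert the result into a verdict. On strings of the right length, the lexer has three kinds of readings.

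1. It matches each x_i with y_i. The verdict is 0 if there is a mismatch, and "?" otherwise.
2. It verifies (b), by guessing a position of difference or a rejecting automaton, and matches each x_i with y_i. The verdict is 1 if there is no mismatch, and 0 otherwise.
3. It verifies that every D_i accepts x_i, and matches x_i with y_{i+1} for each i < k. The blocks x_k and y₁ produce no brackets. The verdict is 0 if there is no mismatch, and "?" otherwise.

The pair has size polynomial in d and the total size of the automata. Verdicts 0 and 1 from the first two kinds of readings are clearly correct. Suppose that the third kind gives 0. If (a) holds, then all blocks are equal and all the automata accept, so (b) fails. Thus this verdict is also correct.

Every string receives a verdict. It does so from the first kind if (a) fails, from the second if (a) and (b) hold, and from the third if (a) holds and (b) fails. Hence the pair weakly decides L.

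The string all of whose blocks equal x belongs to L if and only if x ∉ K. Any other string of the right length belongs to L if and only if it satisfies (a). Examples and membership queries for L can therefore be simulated from those for K. A polynomial time learner for L would yield one for K. ∎

## 4. Conclusion

We have shown that, for distribution-free learning with membership queries, the structural information needed to learn a deterministic bottom-up automaton may be withheld whenever a finite-state lexer could have produced it. The cost is polynomial in the example length and the sizes of the two machines. The lexer need not be unambiguous, and the learner does not have to commit itself to any one structure.

The result falls short of learning all deterministic context-free languages, for two reasons. First, Proposition 2 needs the brackets to be placed by a finite-state device. If stack moves depend on stack contents, replacing one part of a string can move the boundaries of distant phrases. Second, Lemma 7(i) uses the single-entry property, which makes the type of a phrase independent of what the parser has computed before it. We do not obtain a bound polynomial in the size of an arbitrary deterministic visibly pushdown automaton.

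The degree of our polynomial is very large, and we have not tried to reduce it. We also do not obtain exact identification. Lemma 9 draws the string to be labeled from the same distribution as the strings in the panel, and a teacher who chooses counterexamples need not respect this symmetry. We leave open whether the same class can be learned in polynomial time from membership queries and equivalence queries with unrestricted hypotheses.

## Notes

1. Every deterministic visibly pushdown automaton can be replaced, on balanced strings, by a single-entry one whose states record the effect of the current phrase on all states of the original. The conversion may increase the size exponentially. Our bounds refer to the single-entry size. Information computed by the lexer can be passed into a phrase through the opening symbol.
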